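\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\muan}{\hat{\mu}_{\mathrm{AN}}}
\newcommand{\mulim}{\hat{\mu}_{\mathrm{lim}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Adaptive normalization as a geometric series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Adaptive normalization, due to Khan and Ugander, tunes the denominator of an inverse probability weighted (IPW) estimator by a data-dependent iteration. Their central result is that the iteration converges to a control variate estimator whose asymptotic variance is at most that of the Horvitz--Thompson and H\'ajek estimators. We give a short, self-contained proof. The successive denominators of the iteration are the partial sums of a geometric series, and the law of large numbers sends the ratio of that series to zero. This observation replaces the contraction estimates, sign cases, and concentration bounds of the original convergence proof. The variance statement needs only the scalar central limit theorem and a completed square. We also repair two points in the original statements: the iteration can divide by zero with positive probability, and the limiting variances omit a term common to all the estimators.
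\end{abstract}

\section{Introduction}

Suppose that responses $Y_1,\ldots,Y_n$ have common mean $\mu$, and that $Y_k$ is revealed only when an indicator $I_k$, with known success probability $p_k$, equals one. From the weighted sums
\[
\hat S=\sum_{k=1}^n \frac{Y_kI_k}{p_k},\qquad \hat n=\sum_{k=1}^n\frac{I_k}{p_k},
\]
one can form the Trotter--Tukey estimators \cite{tt}
\begin{equation}
\hat\mu_\lambda=\frac{\hat S}{(1-\lambda)n+\lambda\hat n},\qquad \lambda\in\R.
\label{eq:family}
\end{equation}
Taking $\lambda=0$ gives the Horvitz--Thompson estimator, and taking $\lambda=1$ gives the H\'ajek estimator.

The best $\lambda$ depends on $\mu$ itself, so Khan and Ugander \cite{ku} estimate $\lambda$ and $\mu$ in alternation. Their central result has two parts. The iteration converges, and with probability tending to one its limit is an explicit estimator $\muan$ (their Theorem~2). This estimator is asymptotically normal, with variance no larger than that of either classical estimator (their Theorem~3, which draws on their Theorem~1).

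In this note we prove both parts from scratch. Our main contribution is the proof of convergence in Section~\ref{subsec:convergence}, which solves the iteration exactly. Section~\ref{subsec:variance} treats the asymptotic variance, and Section~\ref{subsec:rates} reads off rates from the exact solution.

\paragraph{Motivation for tracking the denominator.}
Take $n=4$ units with $Y_k=1$ and $p_k=1/2$, and suppose three are observed. The iteration, defined in \eqref{eq:updates} below, produces the estimates $3/2,\ 9/8,\ 27/26,\ldots$. The pattern is clearer if we leave the numerator alone:
\[
\frac{3/2}{1},\qquad \frac{3/2}{1+\frac13},\qquad \frac{3/2}{1+\frac13+\frac19},\qquad\ldots
\]
The reason is general. Each new $\lambda$ is inversely proportional to the last estimate, and hence directly proportional to the last denominator. Since the denominator in \eqref{eq:family} is affine in $\lambda$, each denominator is an affine function of the one before.

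\subsection{Related work}

The estimator, the iteration, and the results being reproved come from \cite{ku}. Our theorem numbers and corrections refer to the 2021 arXiv text; we have not compared it with the journal version. The only earlier convergence proof we know of is the one given there. It writes the iteration as a map $f(x)=ax/(x-b)$ and shows that $f\circ f$ contracts along the orbit. This map has the form of the Beverton--Holt equation of population dynamics, and linearizing that equation by taking reciprocals is classical; see, for example, \cite{bw}. Passing to the denominator is the same device. What we add is that it applies here, and that the Horvitz--Thompson starting point makes the solution an exact geometric sum.

For the asymptotic variance we assemble known ideas. Using the weights as a control variate is studied in \cite{hesterberg, owen}, and $\muan$ is identified as such an estimator in \cite{ku}. It is standard that a consistent estimate of the control coefficient leaves the limit law unchanged \cite{gs}. Zhao \cite[Section~2.5]{zhao} writes the H\'ajek estimator exactly as a control variate estimator with a random coefficient, and we use the same identity for every $\lambda$. Jeunen and Gupta \cite{jg} express the variance gap between self-normalization and the optimal control variate as a square, which also appears in \cite{ku}. None of these results is assumed below.

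\section{Problem formulation and notation}
\label{sec:setup}

We work in the super-population model of \cite{ku}. The sample consists of the first $n$ terms of an i.i.d.\ sequence $(Y_k,p_k,I_k)$, and given $(Y_k,p_k)$ the indicator $I_k$ is $\mathrm{Ber}(p_k)$.

\begin{assumption}[Boundedness and overlap]
\label{bounded}
For some $M,\delta>0$, the pair $(Y_k,p_k)$ lies in $[-M,M]\times[\delta,1-\delta]$ with probability one.
\end{assumption}

Put $w_k=I_k/p_k$ and $q_k=(1-p_k)/p_k$. Given $(Y_k,p_k)$, the weight $w_k$ has mean $1$ and variance $q_k$. The relevant moments and their estimates are
\[
\mu=\E[Y_1],\quad \pi=\E[q_1]>0,\quad T=\E[q_1Y_1],\qquad
\hat\pi=\frac1n\sum_{k=1}^n w_kq_k,\quad \hat T=\frac1n\sum_{k=1}^n w_kq_kY_k.
\]
We use three statistics, whose almost sure limits follow from the strong law of large numbers:
\begin{equation}
a:=\frac{\hat S}{n}\to\mu,\qquad d:=1-\frac{\hat n}{n}\to0,\qquad \hat\beta:=\frac{\hat T}{\hat\pi}\to\beta^*:=\frac T\pi.
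\label{eq:lln}
\end{equation}
If no unit is observed, then $a=\hat\pi=0$, and we set $\hat\beta=0$. In this notation the family \eqref{eq:family} and the adaptively normalized estimator are
\[
\hat\mu_\lambda=\frac{a}{1-\lambda d},\qquad \muan=a+\hat\beta d.
\]
The iteration of \cite{ku} starts from $\hat\lambda^{(0)}=0$ and $\hat\mu^{(0)}=a$, and for $t\ge1$ sets
\begin{equation}
\hat\lambda^{(t)}=\frac{\hat\beta}{\hat\mu^{(t-1)}},\qquad \hat\mu^{(t)}=\frac{a}{1-\hat\lambda^{(t)}d}.
\label{eq:updates}
\end{equation}

If a step of \eqref{eq:updates} calls for division by zero, we say that it \emph{fails}, and set that estimate and all later ones to $0$. Likewise $\hat\mu_\lambda=0$ when $\lambda d=1$. These conventions change nothing that was already defined. They are absent from \cite{ku}, which treats the boundary case $|a|=|\hat\beta d|$ as a null event, but some convention is needed. In our four-unit example, exactly one unit is observed with probability $1/4$, and then $a=d=1/2$ and $\hat\lambda^{(1)}=2$, so the first step fails.

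\section{Adaptive normalization in closed form}

In this section we first find the limit of the iteration, then its asymptotic variance, and finally the speed at which it is reached.

\subsection{Convergence of the iteration}
\label{subsec:convergence}

The following is Theorem~2 of \cite{ku}, with part (ii) strengthened to an almost sure statement.

\begin{theorem}
\label{thm:convergence}
Let Assumption~\ref{bounded} hold and let $\mu\ne0$. Then
\begin{enumerate}[(i)]
\item for every sample, the iterates $\hat\mu^{(t)}$ have a finite limit $\mulim$ as $t\to\infty$;
\item almost surely, $\mulim=\muan$ for all large $n$. In particular, $\P(\mulim=\muan)\to1$, and $\mulim-\muan\to0$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
If $a=0$, the first step fails and $\mulim=0$. Otherwise put $r=-\hat\beta d/a$, so that $\muan=a(1-r)$. Let $D_t=1-\hat\lambda^{(t)}d$ be the denominator at step $t$. Substituting $\hat\mu^{(t-1)}=a/D_{t-1}$ into \eqref{eq:updates} gives
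\[
D_t=1+rD_{t-1},\qquad D_0=1.
\]
Therefore, until a denominator vanishes,
\begin{equation}
\boxed{\ \hat\mu^{(t)}=\frac{a}{1+r+\cdots+r^t}.\ }
\label{eq:closed}
\end{equation}
The sum equals $(1-r^{t+1})/(1-r)$, or $t+1$ if $r=1$. So it can vanish only if $r=-1$, in which case the first step fails and $\mulim=0$. If $|r|>1$ or $r=1$, then $|D_t|\to\infty$ and $\mulim=0$. If $|r|<1$, then $D_t\to1/(1-r)$ and $\mulim=a(1-r)=\muan$. This proves (i).

By \eqref{eq:lln} and $\mu\neq0$, almost surely $a\ne0$ for large $n$ and $r\to0$. Hence eventually $|r|<1$, which proves (ii).
\end{proof}

\paragraph{Comparison with the original argument.}
The proof in \cite[Appendix~A.2]{ku} handles the even and odd iterates separately. Each subsequence needs a contraction estimate, proved by an induction with four sign cases. A further argument of the same kind is needed when the limit is zero, and the probability of that outcome is controlled by two applications of Hoeffding's inequality. Formula \eqref{eq:closed} replaces all of the deterministic analysis, and the limit $r\to0$ replaces the concentration argument.

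\subsection{Asymptotic variance}
\label{subsec:variance}

Write $\bar Y=\frac1n\sum_{k=1}^nY_k$ and $v(\beta)=\E[q_1(Y_1-\beta)^2]$. The next result gives Theorems~1 and~3 of \cite{ku} together, with a correction explained below. It does not require $\mu\ne0$.

\begin{theorem}
\label{thm:clt}
Let Assumption~\ref{bounded} hold, fix $\lambda\in\R$, and let $(\hat\mu,\beta)$ be either $(\muan,\beta^*)$ or $(\hat\mu_\lambda,\lambda\mu)$. Then
\begin{equation}
\sqrt n(\hat\mu-\bar Y)\xrightarrow{d}N\bigl(0,v(\beta)\bigr),\qquad
\sqrt n(\hat\mu-\mu)\xrightarrow{d}N\bigl(0,\var(Y_1)+v(\beta)\bigr).
\label{eq:clt}
\end{equation}
With either centering, the asymptotic variance of $\hat\mu_\lambda$ minus that of $\muan$ equals $(\lambda\mu\pi-T)^2/\pi$. Thus $\muan$ is asymptotically never worse than Horvitz--Thompson or H\'ajek. It is strictly better than the former unless $T=0$, and strictly better than the latter unless $T=\mu\pi$.
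\end{theorem}

The limits \eqref{eq:clt} are proved in Appendix~\ref{app:clt}. The comparison follows from them at once.

\begin{proof}[Proof of the comparison]
Since $\E[q_1(Y_1-\beta^*)]=0$, we have $v(\beta)=v(\beta^*)+\pi(\beta-\beta^*)^2$ for every $\beta$. Take $\beta=\lambda\mu$, and then $\lambda=0$ and $\lambda=1$.
\end{proof}

\paragraph{The choice of centering.}
The statements in \cite{ku} center at $\mu$ but give the variance as $v(\beta)$. By \eqref{eq:clt}, that combination is correct only when $Y_1$ is almost surely constant. For a direct check, let every $p_k=1/2$. Then $\muan$ is the plain average of the roughly $n/2$ observed responses, so its asymptotic variance about $\mu$ is $2\var(Y_1)$, whereas $v(\beta^*)=\var(Y_1)$. The discrepancy enters in Lemma~1 of \cite{ku}, whose expression for $n\var(\hat S/n)$ omits $\var(Y_1)$. One can either keep the stated variance and center at $\bar Y$, or keep the stated centering and restore the missing term. Theorem~\ref{thm:clt} proves both versions, and the ranking of the estimators claimed in \cite{ku} holds in each.

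\subsection{Rates of convergence}
\label{subsec:rates}

The original proof also shows that $\P(\mulim\ne\muan)$ is exponentially small. Theorems~\ref{thm:convergence} and~\ref{thm:clt} do not need this, but a bound of the same form is easily recovered. The closed form also shows how much each step of the iteration gains. Both facts are proved in Appendix~\ref{app:rates}.

\begin{theorem}
\label{thm:rates}
Let Assumption~\ref{bounded} hold and let $\mu\ne0$. Then
\begin{enumerate}[(i)]
\item $\P(\mulim\ne\muan)\le2\exp\bigl(-n\mu^2\delta^2/(2M^2)\bigr)$ for every $n$;
\item $\hat\mu^{(t)}-\muan=O_P(n^{-(t+1)/2})$ for every fixed $t\ge0$.
\end{enumerate}
\end{theorem}

In particular, the first iterate $\hat\mu^{(1)}$ already has the same limit laws \eqref{eq:clt} as $\muan$. Later steps change only terms of smaller order.

\section{Discussion}

Adaptive normalization sums a geometric series, one term per step, and the ratio of the series is of order $n^{-1/2}$. Because the argument uses so little, it extends beyond Assumption~\ref{bounded}. The proofs of Theorems~\ref{thm:convergence} and~\ref{thm:clt} hold unchanged if $0<p_1<1$ almost surely and $\E[(1+Y_1^2)/p_1]<\infty$. Moreover, \eqref{eq:closed} is purely algebraic. So $\P(\mulim=\muan)\to1$ also holds for dependent indicators or estimated probabilities, whenever $a\to\mu\ne0$ and $\hat\beta d\to0$ in probability.

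We have not revisited the applications in \cite{ku} to augmented IPW estimation and policy learning. We also leave open their heuristic that every two steps of the iteration reduce the finite-sample variance, for which \eqref{eq:closed} may be a useful starting point.

\appendix

\section{Technical proofs}

\subsection{Proof of Theorem~\ref{thm:clt}}
\label{app:clt}

It remains to prove \eqref{eq:clt}. One scalar argument covers all the estimators, in place of the four-dimensional central limit theorem and delta method of \cite{ku}.

\begin{proof}
Almost surely, for all large $n$ we have $\hat\mu=a+Bd$, where $B\to\beta$. For $\muan$, take $B=\hat\beta$. For $\hat\mu_\lambda$, the denominator $1-\lambda d$ tends to $1$ by \eqref{eq:lln}, and clearing it gives the claim with $B=\lambda\hat\mu_\lambda\to\lambda\mu$.

Since $n\E[d^2]=\var(w_1)=\pi$, we have $(B-\beta)d=o_P(n^{-1/2})$. Hence, up to an error of that order, $\hat\mu$ equals
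\[
a+\beta d=\frac1n\sum_{k=1}^n(Y_k+\varepsilon_k),\qquad \varepsilon_k=(w_k-1)(Y_k-\beta).
\]
Given $(Y_k,p_k)$, the variable $\varepsilon_k$ has mean $0$ and variance $q_k(Y_k-\beta)^2$. So $\E[\varepsilon_k]=0$, $\var(\varepsilon_k)=v(\beta)$, and $\cov(Y_k,\varepsilon_k)=0$. Applying the i.i.d.\ central limit theorem to $\varepsilon_k$ and to $Y_k+\varepsilon_k$, and then Slutsky's theorem, gives the two limits in \eqref{eq:clt}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rates}}
\label{app:rates}

We use Hoeffding's inequality \cite{hoeffding} in the following form. If $n$ i.i.d.\ variables have mean $m>0$ and lie in an interval of length $L$, then their average is nonpositive with probability at most $\exp(-2nm^2/L^2)$.

\begin{proof}
For (i), negating all the responses negates $\mulim$ and $\muan$, so we may assume $\mu>0$. Since $\hat\beta$ is zero or a weighted average of responses, $|\hat\beta|\le M$. If both $a+Md$ and $a-Md$ are positive, then $a>|\hat\beta d|$, so $|r|<1$ and $\mulim=\muan$. Now $a\pm Md$ is the average of the i.i.d.\ variables $\pm M+w_k(Y_k\mp M)$, which have mean $\mu$ and lie in an interval of length $2M/\delta$. Hoeffding's inequality and a union bound over the two signs give (i).

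For (ii), on the event that $a\ne0$ and $|r|<1$, whose probability tends to one, \eqref{eq:closed} gives
\[
\hat\mu^{(t)}-\muan=\muan\,\frac{r^{t+1}}{1-r^{t+1}}.
\]
By \eqref{eq:lln} and $n\E[d^2]=\pi$, we have $\muan\to\mu$ and $r=-\hat\beta d/a=O_P(n^{-1/2})$. The right side is therefore $O_P(n^{-(t+1)/2})$.
\end{proof}

\end{document}
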